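# HALPERN ITERATIONS AND WEAK CONVERGENCE OF PICARD ITERATES IN HILBERT AND $\ell^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $T$ be a nonexpansive selfmapping of a nonempty closed convex subset of a real Hilbert space or of $\ell^p$, $1<p<\infty$. We prove that the Halpern iteration for $T$ converges strongly for all anchors, all starting points and all parameters in $(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$ if and only if all Picard orbits of $T$ converge weakly. The proof rests on a nonlinear Blum–Hanson theorem. In the same spaces, we obtain an exact criterion for sequences of nonexpansive mappings with a common fixed point. Applications to cyclic iterations and to Tikhonov regularized monotone flows in Hilbert spaces are given. An example shows that the equivalence fails in Hadamard spaces.

2020 *Mathematics Subject Classification*: 47H09, 47J26, 47H25, 47H05.

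*Key words and phrases*: Halpern iteration, Picard iteration, Nonexpansive mapping, Weak asymptotic regularity, Blum–Hanson theorem.

## 1. INTRODUCTION

Throughout, $X$ is the real space $\ell^p(\Lambda)$, where $1<p<\infty$ and $\Lambda$ is any set. The case $p=2$ covers all real Hilbert spaces. We fix a nonempty closed convex set $C\subset X$, and we write $\to$ and $\rightharpoonup$ for strong and weak convergence. The fixed point set of $T:C\to C$ is $F(T)$. The mapping $T$ is *nonexpansive* if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. It is *quasi-nonexpansive* if $F(T)\ne\emptyset$ and this inequality holds whenever $y\in F(T)$.

Given an anchor $u\in C$ and a point $x_1\in C$, the iteration of Halpern [11] is

$$(HI)\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n,\qquad n=1,2,3,\dots$$

Halpern showed that convergence to a fixed point for all nonexpansive $T$ with $F(T)\neq\emptyset$ requires

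- (C1) $\lim_n\alpha_n=0$,
- (C2) $\sum_{n=1}^\infty\alpha_n=\infty$.

We call a sequence in $(0,1)$ *admissible* if it satisfies (C1) and (C2). Wittmann [21], Xu [22] and others proved convergence under additional regularity assumptions on $(\alpha_n)$; a recent list is given in [12]. Suzuki [20] showed that admissibility alone is not sufficient in general. This leaves the following question.

**Q)** For which mappings $T$ are (C1) and (C2) sufficient?

Suzuki [19] and Chidume and Chidume [9] proved sufficiency for averaged mappings, and Saejung [18] proved it for strongly nonexpansive mappings. Khatibzadeh and Ranjbar [14] considered, in Hilbert spaces, the scheme

$$(1.1)\qquad x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n,$$

where the $T_n$ are quasi-nonexpansive and $S=\bigcap_nF(T_n)\neq\emptyset$. They obtained strong convergence for all admissible parameters under two hypotheses:

- (H1) $(T_n)$ is a *strongly quasi-nonexpansive sequence*: if $(y_n)$ is bounded, $q\in S$ and $\|y_n-q\|-\|T_ny_n-q\|\to0$, then $y_n-T_ny_n\to0$;
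- (H2) if $n_1<n_2<\cdots$, $y_j\rightharpoonup y$ and $y_j-T_{n_j}y_j\to0$, then $y\in S$.

These are sufficient conditions, and for a single mapping each of them forces $T^{n+1}x-T^nx\to0$ in norm.

We answer Q completely for nonexpansive mappings in $X$. By Theorem 4.2, *(HI) converges strongly for all $u,x_1\in C$ and all admissible parameters if and only if $(T^nx)$ converges weakly for every $x\in C$.* An equivalent condition is that $F(T)\ne\emptyset$ and $T^{n+1}x-T^nx\rightharpoonup0$ for every $x$. Within Hilbert and $\ell^p$ spaces, this contains the results of [9, 18, 19] just quoted. Those papers also treat other Banach spaces, which we do not.

The difficulty is one of uniformity. A Halpern sequence follows one Picard orbit for a long time and then drifts to another, so information about individual orbits does not apply directly. Theorem 4.1 supplies what is missing: *if all orbits of a nonexpansive $T:C\to C$ converge weakly, then the number of their visits to any given weakly compact set without fixed points is bounded independently of the orbit.*

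This is a nonlinear form of the theorem of Blum and Hanson [3], whose linear versions are due to Jones and Kuftinec [13] and Akcoglu and Sucheston [1] in Hilbert spaces, and to Müller and Tomilov [15] in $\ell^p$. Indeed, let $L$ be a linear contraction whose powers tend weakly to $0$. Theorem 4.1 for $L^*$ bounds $\#\{n:|\langle L^nx,f\rangle|\ge\varepsilon\}$ uniformly in $\|f\|\le1$. Hence the Cesàro means of every subsequence of $(L^nx)$ tend to $0$ in norm.

Section 2 collects the lemmas. In Section 3 we characterize the sequences of nonexpansive mappings with a common fixed point for which admissibility suffices in (1.1), and we recover the main theorem of [14]. Section 4 contains the two main theorems. Section 5 gives applications, and Section 6 gives the counterexample in a Hadamard space.

## 2. SOME LEMMAS

Let $J:X\to X^*$ be the duality mapping given coordinatewise by $Jx=|x|^{p-1}\operatorname{sgn}x$. Convexity of $\|\cdot\|^p$ gives

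$$(2.1)\qquad \|x+y\|^p\le\|x\|^p+p\langle y,J(x+y)\rangle .$$

On bounded subsets of $X$, weak convergence of nets is coordinatewise convergence. In particular, $J$ is weak-to-weak continuous on bounded sets. Since $X$ is strictly convex, fixed point sets of quasi-nonexpansive mappings are closed and convex.

The first three lemmas are standard (see [6, 7, 16]). We include the short proofs.

**Lemma 2.1.** *If a bounded net $(y_i)$ converges weakly to $w$, then*

$$\|y_i-y\|^p-\|y_i-w\|^p\to\|w-y\|^p\qquad\text{for every }y\in X.$$

*Consequently, for $a,b\in X$, the function $y\mapsto\|y-a\|^p-\|y-b\|^p$ is weakly continuous on bounded sets.*

*Proof.* If $w-y$ has finite support, this follows from coordinatewise convergence. The general case follows by approximation, because $\|\cdot\|^p$ is Lipschitz on bounded sets. ■

**Lemma 2.2.** *Let $T:C\to C$ be nonexpansive and let $(y_n)\subset C$ be bounded.*

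1. *If $y_n\rightharpoonup w$, and $y_n-Ty_n\to0$ or $y_{n+1}-Ty_n\to0$, then $Tw=w$.*
2. *If $\lim_n\|y_n-q\|$ exists for every weak cluster point $q$ of $(y_n)$, then $(y_n)$ converges weakly.*
3. *If $F(T)\ne\emptyset$, $y_n=T^ny$ and $y_{n+1}-y_n\rightharpoonup0$, then $(y_n)$ converges weakly.*

*Proof.* (1) We have $\limsup\|y_n-Tw\|^p\le\limsup\|y_n-w\|^p$. By Lemma 2.1, the left side equals the right side plus $\|w-Tw\|^p$.

(2) If $a,b$ are weak cluster points, then $\lim(\|y_n-a\|^p-\|y_n-b\|^p)$ equals both $\|a-b\|^p$ and $-\|a-b\|^p$.

(3) Let $y_{n_j}\rightharpoonup w$, so that also $y_{n_j+1}\rightharpoonup w$. Since $\|y_n-q\|$ converges for $q\in F(T)$, Lemma 2.1 shows that $\|y_{n_j}-w\|^p$ and $\|y_{n_j+1}-w\|^p$ have a common limit $r$. From $\|y_{n_j+1}-Tw\|\le\|y_{n_j}-w\|$ we get $r+\|w-Tw\|^p\le r$. Thus $w\in F(T)$, and (2) applies. ■

**Lemma 2.3.** *Let $T_n:C\to C$ be nonexpansive, with $S=\bigcap_nF(T_n)\ne\emptyset$. For every $u\in C$ there is a unique $z=Q_Su\in S$ such that*

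$$(2.2)\qquad\langle u-z,J(q-z)\rangle\le0,\qquad\forall q\in S.$$

*For $p=2$, $Q_S$ is the metric projection $P_S$.*

*Proof.* The mapping $T=\sum2^{-n}T_n$ is nonexpansive, and $F(T)=S$ by strict convexity. For $0<t<1$, let $z_t=tu+(1-t)Tz_t$. Pairing $z_t-q$ with $J(z_t-q)$ gives

$$\|z_t-q\|^p\le\langle u-q,J(z_t-q)\rangle,\qquad q\in S.$$

So $(z_t)$ is bounded, and $z_t-Tz_t\to0$ as $t\to0$. Choose $t_j\to0$ with $z_{t_j}\rightharpoonup z$. By Lemma 2.2, $z\in S$, and the choice $q=z$ shows that $z_{t_j}\to z$. Passing to the limit gives (2.2). Adding the inequalities for two solutions gives uniqueness. ■

**Lemma 2.4.** *Let $(\alpha_n)$ be admissible, $E\subset\mathbb N$ and $M,N,\sigma>0$. Suppose that every interval $I\subset\mathbb N$ with $\sum_{n\in I}\alpha_n\le\sigma$ contains at most $N$ elements of $E$. If $t_n\ge0$ and*

$$t_{n+1}\le(1-\alpha_n)t_n+M\alpha_n\mathbf 1_E(n),$$

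*then $t_n\to0$.*

*Proof.* By admissibility, there are $n_1<n_2<\cdots$ with $\sigma/2\le\sum_{n_j\le n<n_{j+1}}\alpha_n\le\sigma$. Put $\beta_j=MN\sup_{n\ge n_j}\alpha_n$, so that $\beta_j\to0$. Then $t_{n_{j+1}}\le e^{-\sigma/2}t_{n_j}+\beta_j$, which gives $t_{n_j}\to0$. Finally, $t_n\le t_{n_j}+\beta_j$ for $n_j\le n\le n_{j+1}$. ■

**Lemma 2.5.** (Bruck [8]) *Let $D$ be a bounded closed convex subset of a uniformly convex Banach space. There is a continuous increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ such that*

$$\Big\|R\Big(\sum_{i=0}^N\lambda_iv_i\Big)-\sum_{i=0}^N\lambda_iRv_i\Big\|\le\omega(\Delta),\qquad\Delta=\max_{i,j}\big(\|v_i-v_j\|-\|Rv_i-Rv_j\|\big),$$

*for every nonexpansive $R:D\to D$ and every convex combination of points $v_0,\dots,v_N\in D$.*

If moreover $v_0=0=R0$, then for all real $c_i$,

$$(2.3)\qquad\Big\|\sum_{i=1}^Nc_iRv_i\Big\|\le\Big\|\sum_{i=1}^Nc_iv_i\Big\|+2\omega(\Delta)\sum_{i=1}^N|c_i|.$$

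To see this, normalize $\sum|c_i|=1$. Then $\sum c_i^+v_i$ and $\sum c_i^-v_i$ are convex combinations of $v_0,\dots,v_N$. Apply the lemma to both and use the nonexpansivity of $R$.

Define $\psi:\mathbb R^2\to\mathbb R$ by

$$\psi(s,t)=\begin{cases}t,&p=2,\\ s^{p/2-2}\,t^2,&p=4,6,8,\dots,\\ |t|^{p/2},&\text{otherwise.}\end{cases}$$

This function is continuous, $\psi(s,0)=0$, and $\psi(s,t)^2\le|s|^p+|t|^p$. Applied coordinatewise, it therefore maps $X\times X$ into $\ell^2(\Lambda)$, and it is bounded and weak-to-weak continuous on bounded sets. Part (1) of the next lemma uses the idea behind the Plotkin–Rudin equimeasurability theorem (see [17]).

**Lemma 2.6.** *Let $\varepsilon>0$.*

1. *There is a finite linear combination $\Phi$ of functions $|c_0s+c_1t+c_2t'|^p$ such that*
$$|\psi(s,t)\psi(s,t')-\Phi(s,t,t')|\le\varepsilon(|s|^p+|t|^p+|t'|^p)\quad\text{on }\mathbb R^3.$$
2. *If $p\ne2$, there is $M>0$ such that*
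$$\big||s-t|^p-|s|^p-|t|^p\big|\le\varepsilon(|s|^p+|t|^p)+M\psi(s,t)\psi(s,s)\quad\text{on }\mathbb R^2.$$

*Proof.* (1) If $p$ is an even integer, the product is a homogeneous polynomial of degree $p$. Such polynomials are spanned by the $p$-th powers of linear forms.

Otherwise the product is $|tt'|^{p/2}$. By homogeneity, it suffices to approximate it uniformly on the circle $(t,t')=(\cos\theta,\sin\theta)$ by linear combinations of translates of $|\cos\theta|^p$. Since $p/2$ is not an integer,

$$\int_{-\pi/2}^{\pi/2}\cos^p\theta\,\cos2k\theta\,d\theta=\frac{\pi\,\Gamma(p+1)}{2^p\,\Gamma(\frac p2+k+1)\,\Gamma(\frac p2-k+1)}\ne0,\qquad k\in\mathbb Z.$$

Hence these translates span a dense subspace of the continuous $\pi$-periodic functions.

(2) The function $\psi(s,t)\psi(s,s)$ is nonnegative and vanishes only when $st=0$, where the left side also vanishes. The claim follows from homogeneity and compactness of the unit circle. ■

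The last lemma allows two limits to be interchanged. Put $\mathbb N_0=\mathbb N\cup\{0\}$.

**Lemma 2.7.** *Let $\xi_{m,d}$ $(m,d\in\mathbb N_0)$ be vectors in a Hilbert space. Let $G$ be a bounded symmetric real function on $\mathbb N_0^2$ such that*

$$(2.4)\qquad\Big\|\sum_dc_d\xi_{m,d}\Big\|^2\le\sum_{d,e}c_dc_eG(d,e)$$

*for every $m$ and every finitely supported real sequence $(c_d)$. Suppose that $\xi_{m,d}\rightharpoonup0$ as $d\to\infty$, for each $m$. Then, for every ultrafilter $\mathcal V$ on $\mathbb N_0$,*

$$\lim_{d\to\infty}\ \lim_{m,\mathcal V}\,\langle\xi_{m,d},\xi_{m,0}\rangle=0.$$

*Proof.* By (2.4), $G$ is positive semidefinite. So it is the Gram matrix of a bounded sequence $(g_d)$ with dense span in some Hilbert space $H_0$. Again by (2.4), there are linear contractions $B_m$ with $B_mg_d=\xi_{m,d}$. The vectors $v_m=B_m^*B_mg_0$ form a bounded sequence, and $\langle g_d,v_m\rangle=\langle\xi_{m,d},\xi_{m,0}\rangle$.

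Each $v_m$ belongs to $\{v\in H_0:\lim_d\langle g_d,v\rangle=0\}$. This is a closed linear subspace, so it also contains the weak limit of $(v_m)$ along $\mathcal V$. That is the assertion. ■

## 3. CONVERGENCE RESULTS FOR A SEQUENCE OF MAPPINGS

In this section, $T_n:C\to C$ are quasi-nonexpansive and $S=\bigcap_nF(T_n)\ne\emptyset$. A *trajectory* is a sequence $(y_n)_{n\ge m}$ in $C$ with $y_{n+1}=T_ny_n$, where $m\ge1$ is arbitrary. A *$\delta$-path* is a finite sequence $y_m,\dots,y_l$ in $C$ with

$$\sum_{n=m}^{l-1}\|y_{n+1}-T_ny_n\|\le\delta.$$

A *visit* to a set $K$ is an index $n$ with $y_n\in K$. We consider two conditions.

- (V$_0$) For every weakly compact $K\subset C\setminus S$, there is $N$ such that every trajectory visits $K$ at most $N$ times.
- (V) For every weakly compact $K\subset C\setminus S$, there are $N$ and $\delta>0$ such that every $\delta$-path visits $K$ at most $N$ times.

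**Theorem 3.1.** *Suppose that* (V) *holds, and that $u\in C$ and $z\in S$ satisfy* (2.2). *Then, for every $x_1\in C$ and every admissible $(\alpha_n)$, the sequence* (1.1) *converges strongly to $z$.*

*Proof.* Choose $\rho>0$ such that $D=\{y\in C:\|y-z\|\le\rho\}$ contains $u$ and $x_1$. By induction, $x_n$ and $T_nx_n$ lie in $D$. Hence $\|x_{n+1}-T_nx_n\|\le2\rho\alpha_n$. By (2.1),

$$(3.1)\qquad\|x_{n+1}-z\|^p\le(1-\alpha_n)\|x_n-z\|^p+p\alpha_n\langle u-z,J(x_{n+1}-z)\rangle .$$

Fix $\varepsilon>0$ and set

$$K=\{y\in D:\langle u-z,J(y-z)\rangle\ge\varepsilon\},\qquad E=\{n:x_{n+1}\in K\}.$$

The set $K$ is weakly compact, and it misses $S$ by (2.2). Take $N$ and $\delta$ from (V). Then $E$ satisfies the hypothesis of Lemma 2.4 with $\sigma=\delta/(2\rho)$. By (3.1), the numbers $t_n=(\|x_n-z\|^p-p\varepsilon)^+$ satisfy

$$t_{n+1}\le(1-\alpha_n)t_n+p\rho^p\alpha_n\mathbf 1_E(n).$$

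So $t_n\to0$. Since $\varepsilon$ is arbitrary, $x_n\to z$. ■

For nonexpansive mappings, the condition is also necessary.

**Theorem 3.2.** *Let $T_n:C\to C$ be nonexpansive, with $S\ne\emptyset$. Then* (V$_0$) *and* (V) *are each equivalent to the following statement:*

$(3.2)$ *for all $u,x_1\in C$ and all admissible $(\alpha_n)$, the sequence* (1.1) *converges strongly to $Q_Su$.*

*Proof.* Suppose that (V$_0$) holds, and let $K\subset C\setminus S$ be nonempty and weakly compact. The distance to $S$ is weakly lower semicontinuous, so $\delta=\frac12\operatorname{dist}(K,S)>0$. The set $K'=C\cap(K+\delta B_X)$, where $B_X$ is the closed unit ball, is weakly compact and misses $S$. By nonexpansivity, a $\delta$-path stays within $\delta$ of the trajectory with the same initial term. Whenever the path visits $K$, this trajectory visits $K'$. Thus (V) holds.

Theorem 3.1 shows that (V) implies (3.2).

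Suppose now that (V$_0$) fails for some $K$. For $w\in K$, put

$$g_w(y)=\|y-Q_Sw\|^p-\|y-w\|^p.$$

Then $g_w(w)>0$. By Lemma 2.1, the sets $\{y\in K:g_w(y)>g_w(w)/2\}$ form a relatively weakly open cover of $K$. Passing to a finite subcover, we find $u\in K$ and $c>0$ such that there is no bound on the number of visits of trajectories to

$$V=\{y\in K:\|y-u\|^p<\|y-z\|^p-2c\},\qquad z=Q_Su.$$

We may assume that these trajectories start in $K$. The function $\|\cdot-z\|^p$ is bounded on $K$. By the pigeonhole principle, we may therefore keep only visits at which its values differ by at most $c$, and still have arbitrarily many visits.

Discarding the earliest visits, we obtain sets $A_j\subset\mathbb N$ with $\#A_j=j^2$ and $\max A_j<\min A_{j+1}$, together with trajectories $(y^j_n)$ that start in $K$ no later than $\min A_j$, such that

$$(3.3)\qquad\|u-y^j_{n+1}\|^p\le h_j:=\|y^j_{b_j}-z\|^p-c\qquad\text{for }n\in A_j,$$

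where $b_j=\max A_j+1$.

Put $\alpha_n=1/(j+1)$ for $n\in A_j$, and $\alpha_n=2^{-n}$ for all other $n$. This sequence is admissible. Let $x_1=u$. All the points $x_n$ and $y_n^j$ lie in one ball with center $z$ and radius $\rho$, say. For fixed $j$, convexity shows that $a_n=\|x_n-y^j_n\|^p-h_j$ satisfies

$$a_{n+1}\le(1-\alpha_n)a_n+\alpha_n\big(\|u-y^j_{n+1}\|^p-h_j\big).$$

Iterating from $\min A_j$ to $b_j$ and using (3.3), we get

$$\|x_{b_j}-y^j_{b_j}\|^p-\|z-y^j_{b_j}\|^p+c\le(2\rho)^p\Big[\Big(1-\frac1{j+1}\Big)^{j^2}+2^{1-\min A_j}\Big].$$

The right side tends to $0$. If $x_n\to z$, the left side would tend to $c>0$. So (3.2) fails. ■

**Remark 3.1.** Under (V$_0$), every trajectory converges weakly to a point of $S$. Indeed, a weak cluster point outside $S$ would lie in the interior of a closed half-space disjoint from $S$. The intersection of this half-space with $C$ and a large closed ball would be visited infinitely often. So all weak cluster points lie in $S$, and Lemma 2.2(2) applies.

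For $p=2$, the point $z=P_Su$ always satisfies (2.2). The next proposition therefore shows that Theorem 3.1 contains [14, Theorem 3.1].

**Proposition 3.3.** *Conditions* (H1) *and* (H2) *imply* (V).

*Proof.* Let $K\subset C\setminus S$ be nonempty and weakly compact, and let $q\in S$. We claim that there are $n_0$ and $\beta>0$ with

$$\|T_ny-q\|\le\|y-q\|-\beta\qquad(y\in K,\ n\ge n_0).$$

Otherwise there are $n_1<n_2<\cdots$ and $y_j\in K$ with $\|y_j-q\|-\|T_{n_j}y_j-q\|\to0$. We may assume that $y_j\rightharpoonup y\in K$. Apply (H1) to the sequence that equals $y_j$ at the index $n_j$ and equals $q$ elsewhere. This gives $y_j-T_{n_j}y_j\to0$, and then (H2) gives $y\in S$, a contradiction.

Following the distance to $q$ from the first visit onward, we see that a $1$-path visits $K$ at most $n_0+1+(1+\sup_{y\in K}\|y-q\|)/\beta$ times. ■

**Example 3.1.** On $C=\mathbb R$, let $T_n=0$ if $n$ is a square, and let $T_n$ be the identity otherwise. Every trajectory converges to $0$, and $S=\{0\}$, but (V$_0$) fails for $K=\{1\}$. So the converse of Remark 3.1 is false for general sequences.

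## 4. CONVERGENCE RESULTS FOR A NONEXPANSIVE MAPPING

We now prove that the converse of Remark 3.1 does hold for a single nonexpansive mapping.

**Theorem 4.1.** *Let $C$ be a nonempty closed convex subset of $\ell^p(\Lambda)$, $1<p<\infty$. Let $T:C\to C$ be nonexpansive, and suppose that $(T^nx)$ converges weakly for every $x\in C$. Then, for every weakly compact $K\subset C\setminus F(T)$,*

$$\sup_{x\in C}\#\{n\ge0:T^nx\in K\}<\infty.$$

*Proof.* Suppose that the conclusion fails for $K$. By Lemma 2.2(1), the weak limit of every orbit is a fixed point. Let $D\supset K$ be the intersection of $C$ with a closed ball centered at a fixed point. Then $D$ is weakly compact and convex, and $T(D)\subset D$. Let $\omega$ be given by Lemma 2.5.

Call a set $E\subset D\times\mathbb N_0$ *thin* if

$$\sup_{x\in D}\#\{n:(x,n)\in E\}<\infty.$$

Subsets and finite unions of thin sets are thin. Starting orbits at their first visit to $K$, we see that $E_0=\{(x,n):T^nx\in K\}$ is not thin. Hence there is an ultrafilter $\mathcal U$ on $D\times\mathbb N_0$ that contains $E_0$ and the complements of all thin sets. No member of $\mathcal U$ is thin, so:

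$(4.1)$ For all $N$ and $L$, every member of $\mathcal U$ contains points $(x,n_1),\dots,(x,n_N)$ with the same $x$ and with $n_{i+1}-n_i\ge L$.

For $k\ge0$, define

$$Y_k(x,n)=T^{n+k}x,\qquad w_k=\text{weak-}\lim_{\mathcal U}Y_k\in D,\qquad r_k=\lim_{\mathcal U}\|Y_k-w_k\|^p.$$

Then $w_0\in K$. By Lemma 2.1,

$$(4.2)\qquad\lim_{\mathcal U}\|Y_k-y\|^p=r_k+\|w_k-y\|^p,\qquad y\in X.$$

*Step 1. The sequence $(w_k)$ converges weakly to a fixed point.*

Since $\|Y_{k+m}-T^mw_k\|\le\|Y_k-w_k\|$, formula (4.2) gives

$$r_{k+m}+\|w_{k+m}-T^mw_k\|^p\le r_k.$$

So $(r_k)$ is nonincreasing, with limit $r$, say. The numbers $\varepsilon_k=(r_k-r)^{1/p}$ decrease to $0$, and

$$(4.3)\qquad\|w_{k+m}-T^mw_k\|\le\varepsilon_k,\qquad k,m\ge0.$$

By hypothesis, $T^mw_k\rightharpoonup q_k\in F(T)$ as $m\to\infty$. By (4.3), every weak cluster point of $(w_m)$ lies within $\varepsilon_k$ of $q_k$, for every $k$. So there is only one cluster point, and it is the strong limit of $(q_k)$. In particular, it is a fixed point.

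After a translation, we may assume that

$$w_k\rightharpoonup0,\qquad0\in D,\qquad T0=0.$$

Since $K$ contains no fixed point, $w_0\ne0$.

*Step 2. For all real $c_0,\dots,c_l$, the number $\lim_{\mathcal U}\|\sum_{k=0}^lc_kY_{m+k}\|$ does not depend on $m$.*

We may assume that $\sum|c_k|\le1$. Put $\varphi(x,n)=\|\sum_kc_kT^{n+k}x\|$, and fix $m$ and $\eta>0$. Choose a member of $\mathcal U$ on which each of the following bounded functions varies by at most $\eta$: the functions $\varphi(x,n)$ and $\varphi(x,n+m)$, and the mutual distances of the points $0,T^nx,\dots,T^{n+l}x$. By (4.1), this member contains points $(x,n)$ and $(x,n')$ with $n'\ge n+m$.

The mutual distances are nonincreasing in $n$. So they drop by at most $\eta$ from time $n$ to time $n+m$, and also from time $n+m$ to time $n'$. Applying (2.3) to $T^m$ and to $T^{n'-n-m}$, we get

$$\varphi(x,n')-2\omega(\eta)\le\varphi(x,n+m)\le\varphi(x,n)+2\omega(\eta).$$

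Thus the limits of $\varphi(x,n+m)$ and $\varphi(x,n)$ along $\mathcal U$ differ by at most $2\eta+2\omega(\eta)$. Letting $\eta\to0$ proves the claim.

In particular, $\mu=\lim_{\mathcal U}\|Y_k\|^p=r_k+\|w_k\|^p$ does not depend on $k$. Therefore

$$(4.4)\qquad\|w_k\|^p\uparrow\nu:=\mu-r\ge\|w_0\|^p>0.$$

*Step 3. Fix a free ultrafilter $\mathcal V$ on $\mathbb N_0$, and put $\lambda(d)=\lim_{m,\mathcal V}\|w_m-w_{m+d}\|$. Then $\lambda(d)^p\to2\nu$ as $d\to\infty$.*

Using the inner product of $\ell^2(\Lambda)$, consider

$$G(d,e)=\lim_{\mathcal U}\big\langle\psi(Y_m,Y_{m+d}),\psi(Y_m,Y_{m+e})\big\rangle .$$

Sum the inequality of Lemma 2.6(1) over the coordinates. It shows that $G(d,e)$ is within $3\varepsilon\mu$ of a fixed linear combination of numbers

$$\lim_{\mathcal U}\|c_0Y_m+c_1Y_{m+d}+c_2Y_{m+e}\|^p.$$

By Step 2, these numbers do not depend on $m$. Since $\varepsilon$ is arbitrary, neither does $G$. Clearly $G$ is bounded and symmetric.

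The vector $\xi_{m,d}=\psi(w_m,w_{m+d})$ is the weak limit of $\psi(Y_m,Y_{m+d})$ along $\mathcal U$. So (2.4) follows from weak lower semicontinuity of the norm. By Step 1, $\xi_{m,d}\rightharpoonup\psi(w_m,0)=0$ as $d\to\infty$. Lemma 2.7 now gives

$$\lim_{d\to\infty}\ \lim_{m,\mathcal V}\,\big\langle\psi(w_m,w_{m+d}),\psi(w_m,w_m)\big\rangle=0.$$

If $p=2$, this inner product is $\langle w_{m+d},w_m\rangle$, and the claim follows from (4.4). If $p\neq2$, Lemma 2.6(2) and (4.4) give $\limsup_d|\lambda(d)^p-2\nu|\le2\varepsilon\nu$ for every $\varepsilon>0$. The claim follows again.

*Step 4. Let $\sigma_N$ be the upper limit of $\|w_{k_1}+\dots+w_{k_N}\|^p$ as*

$$(4.5)\qquad\min\{k_1,\,k_2-k_1,\,\dots,\,k_N-k_{N-1}\}\to\infty.$$

*Then $\sigma_N\le N\nu$.*

As in the linear theory (compare [15]), we move the sum back in time and split off its first term. Step 3 is what permits this for a nonlinear $T$.

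We have $\sigma_1=\nu$. Let $N\ge2$ and fix $k$. All terms $o(1)$ below refer to (4.5). For $k_1\ge k$, set

$$R=T^{k_1-k},\qquad v_0=0,\qquad v_i=w_{k+k_i-k_1}\quad(1\le i\le N).$$

By (4.3), $\|Rv_i-w_{k_i}\|\le\varepsilon_k$. Together with (4.4), this gives $\|v_i\|-\|Rv_i\|\le\varepsilon_k$.

Let $1\le i<j\le N$ and $d=k_j-k_i$. By (4.3), Lemma 2.1 and (4.4),

$$\|v_i-v_j\|\le\|w_k-w_{k+d}\|+2\varepsilon_k\le(2\nu)^{1/p}+2\varepsilon_k+o(1).$$

On the other hand, for every $m\ge k_i$, (4.3) gives

$$\|w_m-w_{m+d}\|\le\|T^{m-k_i}Rv_i-T^{m-k_i}Rv_j\|+2\varepsilon_k\le\|Rv_i-Rv_j\|+2\varepsilon_k.$$

Hence, by Step 3,

$$\|Rv_i-Rv_j\|\ge\lambda(d)-2\varepsilon_k=(2\nu)^{1/p}-2\varepsilon_k+o(1).$$

So the number $\Delta$ of Lemma 2.5 is at most $4\varepsilon_k+o(1)$, and (2.3) yields

$$\Big\|\sum_{i=1}^Nw_{k_i}\Big\|\le\Big\|\sum_{i=1}^Nv_i\Big\|+N\varepsilon_k+2N\omega(4\varepsilon_k)+o(1).$$

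Here $v_1=w_k$ is fixed, while $v_2+\dots+v_N\rightharpoonup0$. The indices of $v_2,\dots,v_N$ and their gaps tend to infinity. By Lemma 2.1,

$$\Big\|\sum_{i=1}^Nv_i\Big\|^p=\|w_k\|^p+\Big\|\sum_{i=2}^Nv_i\Big\|^p+o(1)\le\nu+\sigma_{N-1}+o(1).$$

Taking the upper limit in (4.5), and then letting $k\to\infty$, we obtain $\sigma_N\le\nu+\sigma_{N-1}$. This proves the claim.

*Step 5. The contradiction.*

Fix $k$, $N$ and $\eta>0$. By Step 4, there is $L$ such that $\|\sum_{i=1}^Nw_{k_i}\|\le(N\nu)^{1/p}+\eta$ whenever the minimum in (4.5) is at least $L$. The set of pairs $(x,n)$ at which

$$\|Y_k\|>\mu^{1/p}-\eta\qquad\text{and}\qquad\|Y_k-w_k\|<r_k^{1/p}+\eta$$

belongs to $\mathcal U$. By (4.1), it contains points $(x,n_1),\dots,(x,n_{N+1})$ with gaps at least $L$. Put $v=T^{n_{N+1}+k}x$, and put $m_i=n_{N+1}-n_i$ for $1\le i\le N$. By (4.3),

$$\|v-w_{k+m_i}\|\le\|T^{m_i}(T^{n_i+k}x)-T^{m_i}w_k\|+\varepsilon_k\le r_k^{1/p}+\eta+\varepsilon_k.$$

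Averaging over $i$, we get

$$\mu^{1/p}-\eta<\|v\|\le r_k^{1/p}+\eta+\varepsilon_k+\frac{(N\nu)^{1/p}+\eta}{N}.$$

Let $\eta\to0$, $N\to\infty$ and $k\to\infty$. Since $p>1$, we obtain $\mu\le r$. This contradicts (4.4). ■

We can now answer Q.

**Theorem 4.2.** *Let $C$ be a nonempty closed convex subset of a real Hilbert space or of $\ell^p(\Lambda)$, $1<p<\infty$, and let $T:C\to C$ be nonexpansive. The following are equivalent.*

- (a) *For all $u,x_1\in C$ and all admissible $(\alpha_n)$, the sequence* (HI) *converges strongly.*
- (b) *For all $u,x_1\in C$ and all admissible $(\alpha_n)$, the sequence* (HI) *converges weakly.*
- (c) *$(T^nx)$ converges weakly for every $x\in C$.*
- (d) *$F(T)\ne\emptyset$, and $T^{n+1}x-T^nx\rightharpoonup0$ for every $x\in C$.*

*In this case the limit of* (HI) *is $Q_{F(T)}u$. In a Hilbert space, this is the fixed point nearest to $u$.*

*Proof.* Lemma 2.2 gives (c)$\Leftrightarrow$(d). If (c) holds, then $F(T)\neq\emptyset$, and the sequence $T_n\equiv T$ satisfies (V$_0$) by Theorem 4.1. Theorem 3.2 then gives (a) and identifies the limit. The implication (a)$\Rightarrow$(b) is trivial.

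Suppose that (b) holds, and let $(x_n)$ be any sequence (HI) with admissible parameters, with weak limit $w$. It is bounded, so $x_{n+1}-Tx_n\to0$, and $w\in F(T)$ by Lemma 2.2(1). Put $z=Q_{F(T)}u$ and repeat the proof of Theorem 3.1. The set $K$ there is weakly closed and does not contain $w$. So $E$ is finite, and Lemma 2.4 applies without using (V). Hence $x_n\to z$. Thus (3.2) holds, and (c) follows from Theorem 3.2 and Remark 3.1. ■

**Remark 4.1.** In particular, (C1) and (C2) suffice for every nonexpansive $T:C\to C$ that has a fixed point and satisfies $T^{n+1}x-T^nx\to0$ for each $x$. No uniformity in $x$ is needed. The class in Theorem 4.2 is larger still. On $\ell^p(\mathbb N)$, the mapping

$$T(s_1,s_2,\dots)=(0,|s_1|,|s_2|,\dots)$$

is nonexpansive and has weakly null orbits. Yet for $x\ne0$, $\|T^{n+1}x-T^nx\|$ is a positive constant for $n\ge1$.

## 5. APPLICATIONS

### 5.1. Cyclic iterations

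Bauschke [2] studied (1.1) for periodic sequences in Hilbert spaces, under a bounded variation condition on the parameters. The next result says exactly when admissibility is enough.

**Corollary 5.1.** *Let $T_n:C\to C$ be nonexpansive, with $S=\bigcap_nF(T_n)\ne\emptyset$. Suppose that $T_{n+l}=T_n$ for some $l\ge1$ and all $n$. Then* (3.2) *holds if and only if every trajectory converges weakly to a point of $S$.*

*Proof.* Necessity follows from Theorem 3.2 and Remark 3.1. Conversely, suppose that every trajectory converges weakly to a point of $S$. Then each $R_m=T_{m+l-1}\cdots T_m$, $1\le m\le l$, has weakly convergent orbits, and $F(R_m)=S$. Every trajectory splits into $l$ orbits, one for each $R_m$. So Theorem 4.1 gives (V$_0$), and Theorem 3.2 applies. ■

### 5.2. Tikhonov regularized monotone flows

Let $A$ be a maximal monotone operator on a real Hilbert space $H$, with $S=A^{-1}(0)\neq\emptyset$. Let $U(t)$ be the nonexpansive semigroup generated by $-A$ on the closure $C$ of the domain of $A$. Its common fixed point set is $S$. The continuous analogue of (HI) is

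$$(5.1)\qquad x'(t)+Ax(t)\ni\alpha(t)(u-x(t)),\qquad x(0)\in C,$$

where solutions are weak solutions in the sense of [4]. We call $\alpha:[0,\infty)\to(0,\infty)$ admissible if it is bounded and measurable, $\alpha(t)\to0$, and $\int_0^\infty\alpha=\infty$. Cominetti, Peypouquet and Sorin [10] proved strong convergence when $A$ is a subdifferential or $\alpha$ has bounded variation, and they gave a counterexample in the general case.

**Theorem 5.2.** *For $A$ as above, the solutions of* (5.1) *converge strongly to $P_Su$ for all $u\in H$, all $x(0)\in C$ and all admissible $\alpha$ if and only if $U(t)y$ converges weakly as $t\to\infty$ for every $y\in C$.*

*Proof.* Let $x$ solve (5.1), and let $y$ be an orbit of $U$ started at any time. The comparison inequalities for weak solutions [4, Chapter III] give, in the sense of distributions,

$$(5.2)\qquad\frac d{dt}\|x-y\|\le\alpha\|u-x\|,$$

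$$(5.3)\qquad\frac d{dt}\|x-y\|^2\le2\alpha\langle u-x,x-y\rangle\le\alpha\big(\|u-y\|^2-\|x-y\|^2\big).$$

Suppose that all orbits converge weakly, and put $T=U(1)$. A periodic orbit is then constant, so $F(T)=S$. For weakly compact $K\subset C\setminus S$, the time that an orbit spends in $K$ is

$$\int_0^1\#\{n\ge0:T^nU(s)y\in K\}\,ds.$$

By Theorem 4.1, this is bounded independently of $y$.

Put $z=P_Su$. By (5.3) with $y\equiv z$, there is $\rho>0$ such that $u$ and all $x(t)$ lie within $\rho$ of $z$. Fix $\varepsilon>0$ and set

$$K=\{v\in C:\|v-z\|\le\rho,\ \langle u-z,v-z\rangle\ge\varepsilon\}.$$

By (5.3), the function $\varphi=\|x-z\|^2-\varepsilon$ satisfies

$$\varphi'\le-2\alpha\varphi+2\rho^2\alpha\,\mathbf 1_K(x).$$

Enlarge $K$ by some $\delta>0$, as in the proof of Theorem 3.2, and let $N$ bound the time that orbits spend in the enlarged set. Choose $t_j\uparrow\infty$ with $\int_{t_j}^{t_{j+1}}\alpha=\delta/(2\rho)$. By (5.2), $x$ stays within $\delta$ of an orbit on $[t_j,t_{j+1}]$. So it spends time at most $N$ in $K$ during this interval. With $\beta_j=2\rho^2N\sup_{t\ge t_j}\alpha(t)$, we obtain

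$$\varphi^+(t_{j+1})\le e^{-\delta/\rho}\varphi^+(t_j)+\beta_j,\qquad\varphi^+(t)\le\varphi^+(t_j)+\beta_j\quad(t_j\le t\le t_{j+1}).$$

Hence $\varphi^+(t)\to0$. Since $\varepsilon$ is arbitrary, $x(t)\to z$.

Conversely, suppose that an orbit $y(t)$ does not converge weakly. By the argument of Lemma 2.2(2), it has a weak cluster point $u\notin S$. Put

$$z=P_Su,\qquad c=\tfrac14\|u-z\|^2,\qquad h=\lim_{t\to\infty}\|y(t)-z\|^2.$$

The orbit is bounded and uniformly continuous. Moreover, $\|y(t)-z\|^2-\|y(t)-u\|^2\to4c$ along a sequence of times tending to infinity. So the set $V$ of times at which this difference exceeds $2c$ has infinite measure. Consequently,

$$\alpha(t)=e^{-t}+\frac{\mathbf 1_V(t)}{1+|V\cap[0,t]|}$$

is admissible. For large $t\in V$, we have $\|u-y(t)\|^2\le h-c$. By (5.3), the function $\chi=\|x-y\|^2-h+c$ satisfies $\chi'\le-\alpha\chi+Me^{-t}$ for some $M$ and all large $t$. Hence $\limsup\chi\le0$. But $x(t)\to z$ would give $\chi(t)\to c>0$. ■

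## 6. A COUNTEREXAMPLE IN HADAMARD SPACES

In a Hadamard space, (HI) is defined by geodesic convex combinations. The usual substitute for weak convergence is $\Delta$-convergence: a bounded sequence $\Delta$-converges to $o$ if $o$ is the asymptotic center of each of its subsequences. The implication (c)$\Rightarrow$(a) of Theorem 4.2 does not extend to this setting.

**Proposition 6.1.** *There is an isometry $T$ of a Hadamard space such that all its orbits $\Delta$-converge to its unique fixed point, while* (HI) *does not converge strongly for some $u=x_1$ and some admissible $(\alpha_n)$.*

*Proof.* Split $\{1,2,4,8,\dots\}$ into consecutive blocks $A_1,A_2,\dots$ with $\#A_j=(j+1)^2$. Let $\Sigma$ be the metric graph with vertices $a_k$ and $b_{j,k}$ $(j\in\mathbb N,\ k\in\mathbb Z)$, in which $b_{j,k}$ is joined to $a_{k-n}$ for each $n\in A_j$ by an edge of length $\pi/3$.

This graph is bipartite, and it is connected because $1,2\in A_1$. A nonzero difference of two powers of $2$ determines both powers. So two vertices $a_k\neq a_l$ have at most one common neighbor. Hence every cycle has at least six edges, and thus has length at least $2\pi$. It follows that $\Sigma$ is a complete CAT(1) space.

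By Berestovskii's theorem [5, Theorem II.3.14], the Euclidean cone over $\Sigma$ is a Hadamard space. Its metric is given by

$$d(t\sigma,t'\sigma')^2=t^2+t'^2-2tt'\cos\min\{d_\Sigma(\sigma,\sigma'),\pi\}.$$

The shift $k\mapsto k+1$ induces an isometry $T$ of the cone, whose only fixed point is the apex $o$.

Take any two edges of $\Sigma$. Since each $A_j$ is finite, after a sufficiently large shift of the first edge, its endpoints are neither equal nor adjacent to those of the second. The edges are then at distance at least $2\pi/3$. So, for any points $y,y'$ of the cone and all large $n$,

$$d(T^ny,y')^2\ge d(T^ny,o)^2+d(o,y')^2.$$

Thus every orbit $\Delta$-converges to $o$.

Let $u=x_1=1\cdot a_0$. Put $\alpha_n=1/(j+1)$ for $n\in A_j$, and $\alpha_n=2^{-n}$ otherwise. This sequence is admissible. The points $y^j_n=2\cdot b_{j,n-1}$ satisfy $y^j_{n+1}=Ty^j_n$, and $d(u,y^j_{n+1})=\sqrt3$ for $n\in A_j$. By convexity of the distance,

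$$d(x_{n+1},y^j_{n+1})\le\alpha_nd(u,y^j_{n+1})+(1-\alpha_n)d(x_n,y^j_n).$$

All these distances are at most $3$. Iterating from $\min A_j$ to $n_j=\max A_j+1$, as in the proof of Theorem 3.2, we obtain $\limsup_jd(x_{n_j},y^j_{n_j})\le\sqrt3$. Therefore

$$\liminf_jd(x_{n_j},o)\ge2-\sqrt3>0.$$

A strong limit of $(x_n)$ would be a fixed point of $T$, so $(x_n)$ has no strong limit. ■

## REFERENCES

1. M. A. Akcoglu and L. Sucheston, On operator convergence in Hilbert space and in Lebesgue space, *Period. Math. Hungar.*, **2** (1972), 235-244.
2. H. H. Bauschke, The approximation of fixed points of compositions of nonexpansive mappings in Hilbert space, *J. Math. Anal. Appl.*, **202** (1996), 150-159.
3. J. R. Blum and D. L. Hanson, On the mean ergodic theorem for subsequences, *Bull. Amer. Math. Soc.*, **66** (1960), 308-311.
4. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, Amsterdam, 1973.
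5. M. R. Bridson and A. Haefliger, *Metric Spaces of Non-Positive Curvature*, Springer, Berlin, 1999.
6. F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.*, **24** (1967), 82-90.
7. R. E. Bruck, On the almost-convergence of iterates of a nonexpansive mapping in Hilbert space and the structure of the weak ω-limit set, *Israel J. Math.*, **29** (1978), 1-16.
8. R. E. Bruck, On the convex approximation property and the asymptotic behavior of nonlinear contractions in Banach spaces, *Israel J. Math.*, **38** (1981), 304-314.
9. C. E. Chidume and C. O. Chidume, Iterative approximation of fixed points of nonexpansive mappings, *J. Math. Anal. Appl.*, **318** (2006), 288-295.
10. R. Cominetti, J. Peypouquet and S. Sorin, Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization, *J. Differential Equations*, **245** (2008), 3753-3763.
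11. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957-961.
12. S. He, H. K. Xu, Q. L. Dong and N. Mei, Convergence analysis of the Halpern iteration with adaptive anchoring parameters, arXiv:2505.10807.
13. L. Jones and V. Kuftinec, A note on the Blum-Hanson theorem, *Proc. Amer. Math. Soc.*, **30** (1971), 202-203.
14. H. Khatibzadeh and S. Ranjbar, Halpern type iterations for strongly quasi-nonexpansive sequences and its applications, *Taiwanese J. Math.*, **19** (2015), 1561-1576.
15. V. Müller and Y. Tomilov, Quasisimilarity of power bounded operators and Blum-Hanson property, *J. Funct. Anal.*, **246** (2007), 385-399.
16. Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bull. Amer. Math. Soc.*, **73** (1967), 591-597.
17. W. Rudin, $L^p$-isometries and equimeasurability, *Indiana Univ. Math. J.*, **25** (1976), 215-228.
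18. S. Saejung, Halpern's iteration in Banach spaces, *Nonlinear Anal.*, **73** (2010), 3431-3439.
19. T. Suzuki, A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings, *Proc. Amer. Math. Soc.*, **135** (2007), 99-106.
20. T. Suzuki, Reich's problem concerning Halpern's convergence, *Arch. Math.*, **92** (2009), 602-613.
21. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486-491.
22. H. K. Xu, Iterative algorithms for nonlinear operators, *J. Lond. Math. Soc.*, **66** (2002), 240-256.
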